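# How Much Does Feedback Delay Cost on the Finite State Markov Wiretap Channel? A Sharp 1/d Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the finite state Markov wiretap channel (FSM-WC) with finite alphabets and an irreducible aperiodic state chain known to both receivers. The state, and possibly the legitimate output, is fed back with delay $d$. For degraded channels, the known formulas show that the secrecy capacity approaches its infinite-delay limit as fast as the chain mixes. We ask whether this holds without degradedness, and show that it does not.

For every such channel, the distance to the limit is at most $\tau\log(|\mathcal Y||\mathcal Z|)/d$, where $\tau$ is the sum of the mixing coefficients of the chain. In the worst case over channels, this is sharp up to an absolute constant, for $d\ge2$, memory bound at least one, and sufficiently large alphabets. Sharpness comes from a family of non-degraded channels that we solve exactly. One of them has secrecy capacity $50+1/(32d)$ bits for every $d\ge2$, although at all these delays the fed-back states are independent of the present and future states. These results hold with and without output feedback. With state feedback only, a sufficiently wide public forward link restores geometric convergence for every channel.

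## I. Introduction

### A. Delayed feedback on Markov channels

Viswanathan [1] found the capacity of a Markov channel whose state is known at the receiver and fed back with delay $d$. The feedback serves only to predict the current state. The capacity therefore depends on $d$ only through the $d$-step transition matrix $K^d$, and further delay is harmless once the chain has mixed. Channels whose state is driven by the input, such as the trapdoor channel, need other methods; see Huleihel et al. [2].

With several receivers, feedback can help even when it predicts nothing, as Maddah-Ali and Tse [3] showed for the broadcast channel. For independent states, however, the length of the delay is irrelevant, because the transmitter can interleave many codes.

### B. The wiretap channel with delayed feedback

Dai, Ma and Luo [4] introduced the FSM-WC with delayed feedback, building on Wyner [5], Csiszár and Körner [6], and Ahlswede and Cai [7]. They gave inner and outer bounds on the capacity-equivocation region and solved the degraded case. A multiple-access extension appears in [8]. The formulas of [4] again involve $d$ only through $K^d$. The numerical examples there show the secrecy capacity reaching its infinite-delay asymptote almost at once when the state changes quickly.

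Without degradedness, two further effects are known. First, outdated states help to create keys and to organize retransmissions. Czap et al. [9] found the resulting secrecy capacity for memoryless erasure channels; see also Yang et al. [10] and Bassi et al. [11]. Second, correlation between successive states can be exploited with no feedback at all. This was shown by Jafar [12] and, for secrecy, by Kobayashi et al. [13]. We know of no work on how fast the secrecy capacity converges in $d$ when both effects are present.

### C. Contributions and organization

Our question is the following. *Once the delay exceeds the memory of the channel, is further delay free?* We answer it for finite alphabets.

- Increasing the delay from $d$ to any larger value costs at most $\tau\log(|\mathcal Y||\mathcal Z|)/d$ in secrecy capacity. A corresponding bound holds for the whole capacity-equivocation region (Theorem 1).
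- This order cannot be improved in the delay, the memory or the alphabet size (Theorem 2). The proof gives the exact secrecy capacity of a family of channels at every delay exceeding their memory (Theorem 3). In particular, no formula that involves the chain and the delay only through $K^d$ and the stationary law can describe all FSM-WCs.
- With state feedback only and a public forward link of rate at least $2\log|\mathcal X|$, every FSM-WC has a single-letter secrecy capacity that converges geometrically (Theorem 4).

Several ingredients are borrowed. Theorem 1 combines interleaving with maximal coupling [14], [15]. The converse in Theorem 3 starts from a weighted form of the balance between generated and consumed key in [9]. The example uses two-slot masking in the spirit of [12], [13]. It also compares two hidden values by opening one additive share of each, a device from zero-knowledge proofs (see Kilian [16]). Theorem 4 is a short application of one-way key agreement [17], [18].

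Section II states the model and the main results. Section III treats the two special cases, and Section IV concludes. The longer proofs are in the appendices.

## II. Notations, Definitions and Main Results

*Notations.* Logarithms have base 2, $[x]^+=\max\{x,0\}$, and $X^N=(X_1,\dots,X_N)$. The total variation distance is $\|p-q\|=\frac12\sum_s|p(s)-q(s)|$.

*Definitions of the model.*

- The alphabets $\mathcal X,\mathcal Y,\mathcal Z,\mathcal S$ are finite. At time $i$, the outputs $(Y_i,Z_i)$ are drawn from $P_{YZ|XS}(\cdot|X_i,S_i)$ with fresh noise.

- The state process is a stationary, irreducible, aperiodic Markov chain with transition matrix $K$ and stationary law $\pi$. We measure its memory by
$$\beta(n)=\sum_s\pi(s)\,\|K^n(s,\cdot)-\pi\|,\qquad \tau=\sum_{n\ge1}\beta(n).$$
The coefficients $\beta(n)$ decay geometrically, so $\tau<\infty$.

- The message $W$ is uniform on $\mathcal W$, and the transmitter has private randomness $\Theta$. The message, $\Theta$, the states and the noise are mutually independent. For a delay $d\ge1$,
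$$X_i=f_i(W,\Theta,S^{i-d})\quad\text{or}\quad X_i=f_i(W,\Theta,S^{i-d},Y^{i-d}).$$
We call these *state feedback* and *output feedback*, respectively.

- The receiver decodes from $(Y^N,S^N)$. A pair with $0\le R_e\le R$ is achievable if some sequence of codes with $N\to\infty$ has vanishing error probability and
$$\tfrac1N\log|\mathcal W|\to R,\qquad \liminf\tfrac1N H(W|Z^N,S^N)\ge R_e .$$

The achievable pairs form a closed set $\mathcal R(d)$ under state feedback and $\mathcal R^f(d)$ under output feedback. The secrecy capacities $C_s(d)$ and $C_s^f(d)$ are the largest $R$ for which $(R,R)$ is achievable. They are non-increasing in $d$, and we write $C_s(\infty)$ and $C_s^f(\infty)$ for their limits. These limits can exceed the secrecy capacity without feedback [9].

By Fano's inequality, codes achieving $(R,R_e)$ satisfy
$$I(W;Y^N|S^N)\ge NR-o(N),\qquad I(W;Z^N|S^N)\le N(R-R_e)+o(N).\tag{1}$$

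***An upper bound on the cost of delay:***

**Theorem 1.** *Let $1\le d\le d'$. If $(R,R_e)\in\mathcal R(d)$, then*
$$\left(\Big[R-\frac{\tau\log|\mathcal Y|}{d}\Big]^+,\ \Big[R_e-\frac{\tau\log(|\mathcal Y||\mathcal Z|)}{d}\Big]^+\right)\in\mathcal R(d').$$
*In particular,*
$$0\le C_s(d)-C_s(\infty)\le\frac{\tau\log(|\mathcal Y||\mathcal Z|)}{d}.$$
*The same statements hold for $\mathcal R^f$ and $C_s^f$.*

*Proof.* There are three steps.

- Cut a code into chunks of $d$ slots and interleave many copies of it. Each copy then tolerates the delay $d'$, but it no longer sees a Markov chain with matrix $K$.
- When the states of a chunk have been fed back, the transmitter alters some of them so that the sequence has the correct law. She runs the code on the altered sequence.
- With maximal coupling, at most $\tau$ states per chunk are altered on average, and each alteration costs a bounded amount of information.

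Appendix A gives the details. ∎

***Sharpness of the bound:***

Let $\Gamma(d;t,L)$ be the supremum of $C_s(d)-C_s(\infty)$ over all FSM-WCs with $\tau\le t$ and $\log(|\mathcal Y||\mathcal Z|)\le L$.

**Theorem 2.** *For all integers $d\ge2$, $t\ge1$ and $L\ge406$,*
$$2^{-16}\,L\min\{1,t/d\}\ \le\ \Gamma(d;t,L)\ \le\ L\min\{1,t/d\}.$$
*The same holds with output feedback. The lower bound holds even among channels for which $S^{i-d}$ is independent of $(S_i,S_{i+1},\dots)$.*

*Proof.* The upper bound follows from Theorem 1 and from $C_s(d)\le C^f_s(d)\le\log|\mathcal Y|$.

For the lower bound, take the channel of Theorem 3 below with size $r=\lfloor L/406\rfloor\ge L/812$ and lag $t'=\min\{t,d-1\}$. It meets both constraints and has the stated independence. Under either kind of feedback its gap is
$$\frac{r}{32\lceil d/t'\rceil}\ge\frac r{64}\min\{1,t/d\}.$$
Finally, $812\cdot64<2^{16}$. ∎

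**Remark 1.**

- For independent states $\tau=0$, and Theorem 1 reduces to the usual interleaving argument. For the two-state chain of [4] with memory parameter $u$, we have $\tau=2\pi(G)\pi(B)|u|/(1-|u|)$.
- For degraded channels, the formulas of [4] give a gap of at most $\beta(d)\log|\mathcal Y|$. Indeed, every term in them is an average, under $\pi(\tilde s)K^d(\tilde s,s)$, of numbers in $[0,\log|\mathcal Y|]$. Theorem 2 shows that no bound of this kind holds in general, since $\beta(d)=0$ for the channels used there.

## III. Secrecy Capacities for Two Special Cases

### A. The pad channel

The channel below lets the transmitter carry a one-time pad from slot to slot, and later use it to mask the eavesdropper's view. A new pad is exposed with probability $15/16$, so using it blindly does not pay. The transmitter must wait for the feedback to learn whether the pad is still secret. She cannot prepare other pads while she waits, because the channel penalizes any covert change of the pad. She is thus forced into a stop-and-wait protocol, whose throughput is proportional to $1/d$.

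Fix integers $r\ge1$ (the size) and $t\ge1$ (the lag), and put $\ell=99r$. All vector operations are over $\mathbb F_2$. *Link $i$* joins slots $i$ and $i+t$. A *lane* is a residue class of slots modulo $t$. The case $t=1$ already contains all the ideas.

**States.** Let $E_i=(j_i,v_i,\theta_i,\alpha_i)$ and $F_i=(\phi_i,\gamma_i,\xi_i)$, with all components independent of each other and across $i$. The vector $v_i$ is uniform on $\mathbb F_2^{2r}$, the bit $\xi_i$ equals 1 with probability $15/16$, and the other five components are fair bits. The state is
$$S_i=(E_{i-t},\dots,E_i,F_i).$$
This is a stationary Markov chain whose stationary law has full support. For $n>t$, every row of $K^n$ equals $\pi$. Hence the chain is irreducible and aperiodic, and $\tau\le t$.

**Inputs.** The input $X_i=(M_i,A_i,B_i,T_i,P_i,Q_i)$ consists of:

- a mode $M_i\in\{\mathsf{hold},\mathsf{renew},\mathsf{use}\}$;
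- two pairs of shares $A_i=(A_{i,0},A_{i,1})$ and $B_i=(B_{i,0},B_{i,1})$, each share in $\mathbb F_2^{2r}$;
- a data word $T_i=(T_{i,0},T_{i,1})\in\mathbb F_2^r\times\mathbb F_2^r$;
- two packets $P_i,Q_i\in\mathbb F_2^\ell$.

The *incoming pad* is $a_i=A_{i,0}+A_{i,1}$, and the *outgoing pad* is $b_i=B_{i,0}+B_{i,1}$. The input alphabet contains all such tuples, except those with $M_i=\mathsf{hold}$ and $a_i\ne b_i$. There is no constraint between different slots.

**Outputs.** Define the check bits of link $i$ by
$$\sigma_i=\langle v_i,B_{i,j_i}\rangle,\qquad \sigma'_i=\langle v_i,A_{i+t,j_i}\rangle,$$
and put
$$D_i=\begin{cases}T_i+a_i,&M_i=\mathsf{use},\\ T_{i,\phi_i},&\text{otherwise},\end{cases}\qquad
G_i=\begin{cases}0,&M_i=\mathsf{hold},\\ \xi_ib_i,&\text{otherwise}.\end{cases}$$
The outputs are
$$Y_i=(\gamma_iT_i,\ \alpha_iP_i,\ \alpha_{i-t}Q_i),$$
$$Z_i=\big(M_i,\ D_i,\ G_i,\ \sigma_i,\ \mathbf 1\{\theta_i=\sigma_i\}P_i,\ \sigma'_{i-t},\ \mathbf 1\{\theta_{i-t}\ne\sigma'_{i-t}\}Q_i\big).$$
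Both are functions of $(X_i,S_i)$. Writing $D_i$ with $2r$ bits, we have $\log|\mathcal Y|=200r$ and $\log|\mathcal Z|\le206r$.

On link $i$, the receiver gets both of $P_i,Q_{i+t}$ or neither. If $\sigma_i=\sigma'_i$, the eavesdropper gets exactly one of them, so their sum can be kept secret. If $\sigma_i\ne\sigma'_i$, he gets both or neither. This is the penalty for changing the pad.

**Theorem 3.** *For the pad channel with size $r$ and lag $t$, and every delay $d>t$,*
$$C_s(d)=C_s^f(d)=r\left(50+\frac1{32\lceil d/t\rceil}\right).\tag{2}$$
*Every achievable pair satisfies $R+6R_e\le7C_s(d)$, and the secrecy capacity can be approached with $I(W;Z^N|S^N)=0$.*

*Proof.* The transmitter can compute $Y_i$ from $X_i$ and $S_i$, so the two feedback models coincide. Appendix B gives the stop-and-wait scheme. Appendix C proves the converse for all stochastic encoders. ∎

**Remark 2.** Take $r=t=1$. Then $K^d$ is the same matrix for all $d\ge2$, yet $C_s(d)=50+1/(32d)$ strictly decreases. The bounds of [4] do not change with $d\ge2$. For this channel, their inner bounds are therefore loose at every $d\ge2$, and their outer bounds are loose at every $d\ge3$.

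### B. Channels with a public forward link

Take any FSM-WC and add an input $\Lambda_i$ that both receivers see without noise. For a state $s$ and an input law $p$, let
$$\kappa(s,p)=\max_{U\to V\to X\to(Y,Z)}\big[I(V;Y|U)-I(V;Z|U)\big],$$
where $X\sim p$ and the state is $s$. Note that $0\le\kappa\le\log|\mathcal X|$.

We use the following known result. From i.i.d. copies of $(X,Y,Z)$, a secret key of any rate below $\kappa(s,p)$ can be generated with one public message from the holder of $X$ [17]. A public rate of $\log|\mathcal X|$ suffices [18].

**Theorem 4.** *Suppose that $\Lambda_i$ takes at least $|\mathcal X|^2$ values and only the state is fed back. Then for every $d\ge1$,*
$$C_s(d)=\sup_{(p_{\tilde s})}\ \sum_{\tilde s,s}\pi(\tilde s)K^d(\tilde s,s)\,\kappa(s,p_{\tilde s}).\tag{3}$$
*Consequently $C_s(d)-C_s(\infty)\le\beta(d)\log|\mathcal X|$.*

*Proof. (Converse part.)* Put $U_i=(S^N,\Lambda^N,Y^{i-1},Z_{i+1}^N)$ and $V_i=(U_i,W)$. The Csiszár sum identity [6] gives
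$$I(W;Y^N,\Lambda^N|S^N)-I(W;Z^N,\Lambda^N|S^N)=\sum_i\big[I(V_i;Y_i|U_i)-I(V_i;Z_i|U_i)\big].$$
Since outputs are not fed back, $V_i\to(X_i,S_i)\to(Y_i,Z_i)$ is a Markov chain. For $i>d$, the law of $X_i$ given $(S_{i-d},S_i)=(\tilde s,s)$ does not depend on $s$. Each term with $i>d$ is therefore at most the right side of (3). Now apply (1).

*(Direct part.)* Draw the inputs independently from $p_{S_{i-d}}$. Given the states, the slots with $(S_{i-d},S_i)=(\tilde s,s)$ supply i.i.d. copies of $(X,Y,Z)$. By ergodicity, their frequency tends to $\pi(\tilde s)K^d(\tilde s,s)$.

Generate a key from each of these sources in one long block. During the next block, the public link carries the public messages and the confidential message encrypted with the keys. Each of the two needs rate at most $\log|\mathcal X|$. The sources of different blocks are independent given the states, so repeating this over many blocks achieves (3).

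Finally, replacing $K^d(\tilde s,s)$ by $\pi(s)$ changes the sum in (3) by at most $\beta(d)\log|\mathcal X|$. ∎

## IV. Conclusions

On a finite-alphabet FSM-WC, the cost of increasing the delay beyond $d$ is $O(1/d)$, and this order is attained. The cost can be positive even when the feedback says nothing about the present or future states. Our extremal channels have large alphabets and a specially designed chain. We have not determined whether the same slow convergence occurs for two-state chains or for Gaussian fading.

## Appendix A: Proof of Theorem 1

### A. A coding lemma

A *strategy* of length $N$ and delay $d$ is an encoder as in Section II, with two changes. The message is replaced by an arbitrary finite random variable $V$. The encoder may also use a finite public random variable $\Omega$, independent of $V$, $\Theta$, the states and the noise. Put
$$I_Y=I(V;Y^N|S^N,\Omega),\qquad I_Z=I(V;Z^N|S^N,\Omega).$$

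**Lemma 1.** *In either feedback model, given such a strategy, every pair with $0\le R_e\le R\le I_Y/N$ and $R_e\le[I_Y-I_Z]^+/N$ is achievable with delay $d$.*

*Proof.* This is Wyner's argument [5]. Run the strategy on $n$ consecutive blocks, each with its own private randomness and using only its own feedback. Draw $\Omega^n$ and the codewords $V^n$ i.i.d.

Given the states and $\Omega^n$, the blocks are independent, so the information densities are sums over blocks. The block process is stationary and ergodic. The normalized densities therefore converge to $I_Y$ and $I_Z$, and threshold decoding succeeds below these rates. This proves the claim for $R_e=0$.

Now let $I_Y>I_Z$ and take a small $\delta>0$. Index the codewords by independent uniform bit strings $W_1$ and $W_2$, of lengths $n(I_Y-I_Z-\delta)$ and $n[I_Z-\delta]^+$, rounded down. The receiver can decode both strings. The eavesdropper can decode $W_2$ when he is given $W_1$. Conditionally on the states, $\Omega^n$ and the codebook,
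$$I(W_1;Z^{nN})=I(W_1,W_2;Z^{nN})-H(W_2)+H(W_2|W_1,Z^{nN})\le n\delta+o(n),$$
because $I(W_1,W_2;Z^{nN})\le nI_Z$. By Markov's inequality, some fixed codebook and $\Omega^n$ have vanishing error probability and leakage at most $3n\delta+o(n)$.

Suppose $R<I_Y/N$ and $R_e<(I_Y-I_Z)/N$, and take $\delta$ small enough. Let the message consist of $nNR_e$ bits of $W_1$ and $nN(R-R_e)$ other bits of $(W_1,W_2)$. The remaining bits are private randomness. The equivocation is at least $nNR_e-3n\delta-o(n)$. Let $\delta\to0$ and use closedness of the region. ∎

### B. Interleaving

Fix a code for delay $d$. After adding fewer than $d$ idle slots, its length is $N=nd$. Divide it into $n$ chunks of $d$ slots. The inputs of a chunk depend on feedback from earlier chunks only.

Take $q$ copies of the code with independent messages and private randomness, where $(q-1)d\ge d'$. Transmit the first chunks of all copies, then all second chunks, and so on. Even with delay $d'$, all feedback from a chunk arrives before the next chunk of the same copy starts.

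Consider one copy, and let $S^N$ denote the states that it meets. By stationarity, their law is the same for every copy. As $q\to\infty$ with $N$ fixed, this law converges to the *ideal law*, under which the chunks are independent stationary paths.

### C. Repairing the state sequence

We use the maximal coupling theorem [14], [15]. For any initial laws $\mu$ and $\mu'$, two chains with matrix $K$ can be coupled so that, for every $k$, they differ at time $k$ with probability $\|\mu K^k-\mu'K^k\|$.

Thus for each $s$ there is a coupling $\mu_s$ of two paths of length $d$. The first is stationary, and the second is the continuation of a chain currently in state $s$. They differ at step $k$ with probability $\|K^k(s,\cdot)-\pi\|$.

Define $\hat S^N$ chunk by chunk. On the first chunk, $\hat S=S$. Suppose the previous chunk of $\hat S$ ends in $s$. Draw the next chunk from the conditional law, under $\mu_s$, of the second path given that the first path is the actual chunk of $S$. All these draws can be implemented by a finite random table $\Omega$, which we make public. Different copies use independent tables.

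Let $\mathcal I=\{i:\hat S_i\ne S_i\}$. Under the ideal law, each actual chunk is stationary and independent of the earlier chunks and draws. By induction, $\hat S^N$ is then a stationary chain with matrix $K$, and
$$\mathbb E|\mathcal I|\le n\sum_{k=1}^d\beta(k)\le N\tau/d.\tag{4}$$

For $i\notin\mathcal I$, put $(\hat Y_i,\hat Z_i)=(Y_i,Z_i)$. For $i\in\mathcal I$, the transmitter draws $(\hat Y_i,\hat Z_i)$ privately from $P_{YZ|XS}(\cdot|X_i,\hat S_i)$. She gives the original encoder $\hat S$ in place of $S$ and, under output feedback, $\hat Y$ in place of $Y$. She can compute both once the feedback of a chunk has arrived.

### D. Comparing the mutual informations

Condition on $(S^N,\Omega)$, which fixes $\hat S^N$ and $\mathcal I$. Then $(W,\hat Y^N,\hat Z^N)$ has the law of the original code on the state sequence $\hat S^N$. The actual and simulated outputs agree outside $\mathcal I$. Under this conditioning, therefore,
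$$I(W;Y^N)\ge I(W;\hat Y^N)-|\mathcal I|\log|\mathcal Y|,$$
$$I(W;Z^N)\le I(W;\hat Z^N)+|\mathcal I|\log|\mathcal Z|.$$
Average over $(S^N,\Omega)$ and let $q\to\infty$. The terms with hats converge to $I(W;Y^N|S^N)$ and $I(W;Z^N|S^N)$ of the original code. The correction terms are bounded by (4).

The copies are independent given all states and tables, so their mutual informations add. Together they form a strategy of length $qN$ and delay $d'$, with $V$ the list of their messages. Apply Lemma 1, let $q\to\infty$, and then let $N\to\infty$ using (1). ∎

## Appendix B: Direct Part of Theorem 3

Put $m=\lceil d/t\rceil$. We describe a strategy of length $N$. Its variable $V$ consists of independent uniform symbols $V_i\in\mathbb F_2^\ell$ and $V'_i,V''_i\in\mathbb F_2^r$. Below, "fresh" means private, uniform and independent of everything else.

### A. Encoding

Call the first slot of each lane *active*, and likewise every $m$-th slot of that lane after it. Inactive slots have mode $\mathsf{hold}$. An active slot $i$ has mode $\mathsf{use}$ if $i>tm$ and $\xi_{i-tm}=0$, and mode $\mathsf{renew}$ otherwise. The transmitter knows $\xi_{i-tm}$ because $tm\ge d$.

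- *Pads.* Set $A_i=0$ for $i\le t$, and $A_{i+t}=B_i$. The pad $b_i$ is fresh in active slots and equals $a_i$ otherwise. In every slot, $B_{i,0}$ is fresh and $B_{i,1}=B_{i,0}+b_i$.
- *Packets.* The packet $P_i$ is fresh, and $Q_{i+t}=P_i+V_i$. Set $Q_i=0$ for $i\le t$.
- *Data.* Set $T_{i,0}=V''_i$ in mode $\mathsf{use}$, and take $T_{i,0}$ fresh otherwise. In all modes, $T_{i,1}=T_{i,0}+V'_i$.

### B. Decoding

The receiver knows the modes from the states. He obtains $V_i$ when $\alpha_i=1$ and $i+t\le N$. He obtains $V'_i$ when $\gamma_i=1$, and in mode $\mathsf{use}$ he then obtains $V_i''$ too. The expected number of slots in mode $\mathsf{use}$ is $N/(16m)+O(1)$. Hence
$$I_Y\ge N\Big(\frac\ell2+\frac r2+\frac r{32m}\Big)-O(1)=Nr\Big(50+\frac1{32m}\Big)-O(1).$$

### C. Equivocation analysis

Fix the states and the value of $V$. On every complete link, $\sigma_i=\sigma_i'$. The eavesdropper's observation is a function, not depending on $V$, of the following variables:

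- the share $B_{i,j_i}$, for each $i$;
- one of $P_i$ and $P_i+V_i$, selected by $\theta_i$ and $\sigma_i$, for each $i$;
- one of $T_{i,0}$ and $T_{i,0}+V_i'$, for each slot not in mode $\mathsf{use}$;
- for each active slot $k$, the pad $b_k$ if $\xi_k=1$, or $b_k+T_{k+tm}$ if $\xi_k=0$ and $k+tm\le N$.

Each has its own fresh summand, namely $B_{i,0}$, $P_i$, $T_{i,0}$ or $b_k$. Reveal the variables of the last kind first, then the shares, then the rest. Each is uniform given those revealed before it. Their joint law thus does not depend on $V$, and $I_Z=0$.

Lemma 1 with $N\to\infty$ gives the rate (2). In the resulting codes, the eavesdropper's law is the same for every codeword, so the leakage is exactly zero. ∎

## Appendix C: Converse Part of Theorem 3

Fix any code of length $N$ with delay $d>t$, and put $m=\lceil d/t\rceil$. **All entropies and mutual informations in this appendix are conditioned on $S^N$.** Terms $O(1)$ depend only on $r$ and $t$. We shall prove
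$$7I(W;Y^N)-6I(W;Z^N)\le7Nr\Big(50+\frac1{32m}\Big)+O(1).\tag{5}$$
By (1), the left side is at least $N(R+6R_e)-o(N)$. So (5) gives the converse.

### A. Decomposition into pieces

We have $I(W;Y^N)\le I(W;Y^N,Z^N)$ and $H(Z^N|W)\le H(Y^N,Z^N|W)$. Apply the first inequality to four of the seven copies of $I(W;Y^N)$, and the second inside $I(W;Z^N)$. The left side of (5) is then at most
$$3H(Y^N)+4H(Y^N,Z^N)-6H(Z^N)+2H(Y^N,Z^N|W)-3H(Y^N|W).\tag{6}$$
Each component of $Y_i$ is erased with probability $1/2$, so
$$3H(Y^N)\le3N(r+\ell).\tag{7}$$

Regroup the outputs into pieces $(y,z)$ as follows.

| Piece | $y$ | $z$ |
|---|---|---|
| data $i$ | $\gamma_iT_i$ | $(M_i,D_i)$ |
| exposure $i$ | empty | $G_i$ |
| link $i$ | $\alpha_i(P_i,Q_{i+t})$ | $(\sigma_i,\ \sigma_i',\ \mathbf 1\{\theta_i=\sigma_i\}P_i,\ \mathbf 1\{\theta_i\ne\sigma'_i\}Q_{i+t})$ |

Order the pieces by $i$, and for equal $i$ as in the table. The $2t$ links with $i\le0$ or $i>N-t$ contain only the outputs that fall in slots $1,\dots,N$.

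For a given piece, let $O$ be the collection of all earlier pieces of both receivers. Expand the last four terms of (6) by the chain rule. In the two negative terms, enlarge the conditioning to include all of $O$. These four terms are then at most the sum, over all pieces, of
$$J(y,z|O)=4H(y,z|O)-6H(z|O)+2H(y,z|W,O)-3H(y|W,O).\tag{8}$$
Equivalently,
$$J(y,z|O)=4H(y|z,O)-2I(W;z|O)+2H(y|z,W,O)-3H(y|W,O).$$
The second form shows that
$$J(y,z|O)\le4H(y|z,O),\tag{9}$$
and that, for any function $c$ of $z$,
$$J(y,z|O)\le J(y,z|O,c).\tag{10}$$
By (9), the exposure pieces contribute at most zero. The incomplete links contribute $O(1)$.

Since $d>t$, we also have
$$X_1,\dots,X_{i+t}\ \text{are functions of } W,\ \Theta \text{ and } (E_k,F_k)_{k<i}.\tag{11}$$

### B. A lemma on pairs of packets

**Lemma 2.** *Let $P,Q\in\mathbb F_2^n$ be jointly distributed with $W$. Let $\alpha,\theta$ be independent fair bits, independent of $(W,P,Q)$. Put $y=\alpha(P,Q)$, and let $J$ be the expression (8) conditioned only on $(\alpha,\theta)$.*

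*(a) If $z$ is $P$ or $Q$ according to $\theta$, then $J\le n/2$.*

*(b) If $z$ is $(P,Q)$ or empty according to $\theta$, then $J=0$.*

*Proof.* Let $h=H(P,Q)$ and $g=\frac12(H(P)+H(Q))$. Let $h_W$ and $g_W$ be the same quantities conditioned on $W$. In both cases $H(y|W)=h_W/2$.

In case (a), $H(z)=g$ and $H(y,z)=(h+g)/2$, and likewise given $W$. Thus
$$J=2(h-2g)+g_W-h_W/2\le g_W/2\le n/2,$$
because $h\le2g$ and $h_W\ge g_W$.

In case (b), $H(z)=h/2$ and $H(y,z)=3h/4$. Thus $J=3h-3h+\frac32h_W-\frac32h_W=0$. ∎

### C. The link pieces

Call a complete link $i$ *broken* if $b_i\ne a_{i+t}$, and let $\nu$ be the number of broken links.

Apply (10) with $c=(\sigma_i,\sigma_i')$. Condition on $O$, on $c$, and on all state components other than $(\theta_i,\alpha_i)$. By (11), these two bits remain uniform and independent of $(W,P_i,Q_{i+t})$. Case (a) of Lemma 2 applies when $\sigma_i=\sigma_i'$, and case (b) applies otherwise. Link $i$ therefore contributes at most $\frac\ell2\Pr\{\sigma_i=\sigma_i'\}$.

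On a broken link, $B_i$ and $A_{i+t}$ differ in at least one share. By (11), $(j_i,v_i)$ is independent of $(B_i,A_{i+t})$. The bit $j_i$ selects a differing share with probability at least $1/2$, and $v_i$ then detects the difference with probability $1/2$. Hence
$$\sum_{\text{links}}J\le\frac{N\ell}2-\frac\ell8\,\mathbb E\nu+O(1).\tag{12}$$

### D. The data pieces

Apply (10) with $c=M_i$. Condition on $O$, on $M_i$, and on all state components other than $(\phi_i,\gamma_i)$. By (11), these two bits remain uniform and independent of $(W,X_i)$.

If $M_i\ne\mathsf{use}$, Lemma 2(a) bounds the conditional value of $J$ by $r/2$. If $M_i=\mathsf{use}$, then (9) bounds it by
$$2H(T_i\,|\,T_i+a_i)=2H(a_i\,|\,T_i+a_i)\le2H(a_i)\le4r,\tag{13}$$
with all entropies under the same conditioning.

Let $i^-$ be the last slot before $i$ in the same lane whose mode is not $\mathsf{hold}$. It is determined by $O$. At most $t$ slots in mode $\mathsf{use}$ have no such predecessor, and they contribute $O(1)$. For $e\in\{0,1\}$, let
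$$\mathcal U_i^e=\{M_i=\mathsf{use},\ i^-\text{ exists},\ \xi_{i^-}=e\}.$$
These events are determined by the conditioning variables.

On $\mathcal U_i^0$, we use the bound $4r=r/2+7r/2$.

On $\mathcal U_i^1$, the pad $b_{i^-}=G_{i^-}$ is a function of $O$. Put $p_i=\Pr\{a_i\ne b_{i^-}\,|\,\mathcal U_i^1\}$. The binary entropy function satisfies
$$h_2(p)\le p\log17+(1-p)\log\tfrac{17}{16}\le\tfrac18+4p.$$
By Fano's inequality, the average of $2H(a_i)$ in (13) over $\mathcal U_i^1$ is at most
$$2h_2(p_i)+4rp_i\le\frac r2-\frac r4+12rp_i .$$

Slots in mode $\mathsf{hold}$ have equal incoming and outgoing pads. So if $a_i\ne b_{i^-}$, one of the links $i^-,i^-+t,\dots,i-t$ is broken. These sets of links are disjoint for different slots $i$ in mode $\mathsf{use}$. Therefore $\sum_i\Pr\{\mathcal U_i^1\}p_i\le\mathbb E\nu$.

Define $w(0)=7/2$, $w(1)=-1/4$, and
$$\Sigma=\sum_{i:\ M_i=\mathsf{use},\ i^-\text{ exists}}w(\xi_{i^-}).$$
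We have shown that
$$\sum_{\text{data}}J\le\frac{Nr}2+r\,\mathbb E\Sigma+12r\,\mathbb E\nu+O(1).\tag{14}$$

Since $\ell/8=99r/8\ge12r$, the loss from broken links in (12) outweighs the gain in (14). Adding (7), (12) and (14) gives
$$7I(W;Y^N)-6I(W;Z^N)\le350rN+r\,\mathbb E\Sigma+O(1).\tag{15}$$

### E. The waiting time

For a slot $k$, let $k^+$ be the next slot in its lane whose mode is not $\mathsf{hold}$, with $k^+=\infty$ if there is none. Define the events
$$\mathcal A_k=\{M_k\ne\mathsf{hold},\ k^+<k+d,\ M_{k^+}=\mathsf{use}\},$$
$$\mathcal B_k=\{M_k\ne\mathsf{hold},\ k^+\ge k+d\}.$$
Indexing the terms of $\Sigma$ by $k=i^-$ yields
$$\Sigma\le\sum_k\Big(\mathbf 1_{\mathcal A_k}\,w(\xi_k)+\tfrac72\,\mathbf 1_{\mathcal B_k}\mathbf 1\{\xi_k=0\}\Big).$$
Both events are determined by the inputs before time $k+d$. These are functions of $(W,\Theta,S^{k-1})$, so both events are independent of $\xi_k$. Moreover,
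$$\mathbb E\,w(\xi_k)=\tfrac72\cdot\tfrac1{16}-\tfrac14\cdot\tfrac{15}{16}=-\tfrac1{64}<0.$$
It follows that $\mathbb E\Sigma\le\frac7{32}\sum_k\Pr\{\mathcal B_k\}$.

If $\mathcal B_k$ occurs, then $k^+\ge k+tm$. So $\mathcal B_k$ occurs for at most one of any $m$ consecutive slots of a lane, and for at most $N/m+t$ slots in total. Hence
$$\mathbb E\Sigma\le\frac{7N}{32m}+O(1).$$
Substituting this into (15) proves (5). ∎
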